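# Fractal Value Function Spaces in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The value functions of the stationary policies of a finite discounted Markov decision process form a polytope. We ask what they form when the policy may also depend on time. Our main result is that this larger space is universal: every self-affine set in $\mathbb R^d$ occurs as one of its faces, for an MDP with only $d+5$ states. The proof rests on a synchronization theorem, which shows that one linear functional of the value function can force all states to choose the same class of action at every step. We also show that the space can have infinitely many holes. Finally, we construct a fixed five-state MDP for which no algorithm decides whether a given rational vector belongs to the space.

## 1 Introduction

Dadashi et al. (2019) proved that the value functions of stationary policies form a polytope $\mathcal V$, which need not be convex. They also observed that value iteration, started inside $\mathcal V$, can leave it. Where does it go?

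Each iterate is still a value function. It belongs to the policy that plays the successive greedy rules in reverse order and then reverts to the initial policy. This is a *Markov* policy: it uses the current state and a clock. The value functions of all Markov policies form a set $\mathcal W$, the smallest nonempty closed set that Bellman backups cannot leave. This paper studies the shape of $\mathcal W$.

One might expect a tame answer. For a single initial distribution, stationary policies already attain every possible expected return (Puterman, 1994). Periodic policies still generate polytopes. History-dependent policies generate a box, because they can remember their initial state and so set each coordinate separately. The set $\mathcal W$ lies between the polytopes and the box, but three results show that it behaves very differently from both.

**Synchronization theorem.** A Markov policy decides independently at different states. We show that, after adding a few states, there is a face of $\mathcal W$ on which all states must act in unison.

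**Universality of faces.** Every self-affine set in $\mathbb R^d$ is, up to an affine bijection, a face of $\mathcal W$ for an MDP with $d+5$ states. In general at least $d+1$ states are needed.

**Holes.** The polytope $\mathcal V$ has no holes. In contrast, the cohomology of $\mathcal W$ can contain that of any self-affine set, shifted up by one degree.

These results have a computational side. Membership in $\mathcal V$ is checked by $2|\mathcal S|$ inequalities. We show that membership in $\mathcal W$ is undecidable for one fixed, fully observable MDP with five states.

## 2 Preliminaries

Let $\mathcal M=\langle\mathcal S,\mathcal A,r,P,\gamma\rangle$ be an MDP with finitely many states and actions and with $\gamma\in(0,1)$. When we list fewer actions at some state, the remaining ones are duplicates. An MDP is *rational* if $r$, $P$ and $\gamma$ are.

A *decision rule* $\delta$ assigns to each state a distribution over actions. Its Bellman operator is $\mathcal T^\delta V=r_\delta+\gamma P^\delta V$. A *Markov policy* is a sequence $\pi=(\pi_0,\pi_1,\dots)$ of decision rules, and it is *stationary* if the sequence is constant. The values $V_t^\pi\in\mathbb R^{\mathcal S}$ obtained by starting at time $t$ are the unique bounded solution of
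$$V^\pi_t=\mathcal T^{\pi_t}V^\pi_{t+1},\qquad t\ge0 .$$
We write $V^\pi=V_0^\pi$ and
$$\mathcal V=\{V^\pi:\pi\text{ stationary}\},\qquad \mathcal W=\{V^\pi:\pi\text{ Markov}\}.$$

The symbol $\preccurlyeq$ denotes coordinatewise inequality and $\mathbf 1$ the all-ones vector. The sup norm and its operator norm are both written $\|\cdot\|$.

### 2.1 Self-Affine Sets in $\mathbb R^d$

We use the following facts (Hutchinson, 1981). Let $f_0,\dots,f_{m-1}$ be contractions of a finite-dimensional normed space. There is a unique nonempty compact set $K=\bigcup_qf_q(K)$, called their *attractor*. It consists of the limits $\lim_t f_{q_0}\circ\dots\circ f_{q_t}(x)$, which do not depend on $x$. It lies in every nonempty closed set that all the $f_q$ map into itself. For each $N$, it is also the attractor of the $N$-fold compositions of the $f_q$.

**Definition 1 (Self-Affine Set).** A set is *self-affine* if it is the attractor of finitely many affine maps that are contractions for a common norm.

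Examples include the Cantor set, the Koch curve, the Sierpiński carpet and the Menger sponge. The maps may be singular, and their images may overlap.

**Definition 2 (Face, Copy).** A *face* of a compact set is the set of its points that maximize a nonzero linear functional. A *copy* of a set is its image under an injective affine map.

As in Dadashi et al. (2019), a *polytope* is a finite union of convex polytopes. Its faces are again polytopes.

Proofs are collected in Appendix D.

## 3 The Space of Markov Value Functions

If only deterministic policies were allowed, fractals would be no surprise: one state with rewards $0$ and $1$ and $\gamma=1/3$ gives the Cantor set. Randomization fills that set in to an interval. With two states, it no longer fills the gaps.

**Example 1.** At state 1 the reward is zero and the agent chooses the next state. At state 2 the agent chooses a reward of $+1$ or $-1$, and the next state is uniform. The maximum of $V(2)-V(1)$ over $\mathcal W$ is $2/(2-\gamma)$. The corresponding face consists of the vectors with this difference and with
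$$\frac{V(1)+V(2)}2=\frac{1-\gamma}{2-\gamma}\Big(1+\sum_{t\ge1}\sigma_t\gamma^t\Big),\qquad\sigma_t\in\{-1,1\}.$$
For $\gamma=1/3$ this is a copy of the Cantor set.

In particular, $\mathcal W$ need not be a polytope, or even a semi-algebraic set. The rest of this section shows how far the phenomenon goes.

### 3.1 What Remains of the Polytope

**Proposition 1.**

1. *$\mathcal W$ is compact and connected. It is the smallest nonempty closed set that every $\mathcal T^\delta$ maps into itself.*
2. *The policies of period $p$ generate a polytope, which comes within $\gamma^p\operatorname{diam}\mathcal W$ of every point of $\mathcal W$.*
3. *For every probability vector $\mu$, each nonempty slice $\{V\in\mathcal W:\mu\cdot V=c\}$ is connected.*

By the third statement, a functional that exposes a disconnected face must have coefficients of both signs. It therefore compares two populations, which start from different distributions and follow the same policy.

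### 3.2 Policy Synchronization

An affine map acts on all coordinates at once, whereas a decision rule treats each state separately. To produce attractors we must remove this freedom.

**Definition 3 (Synchronized Values).** Let $\mathcal M_0$ be an MDP with states $\mathcal S_0$ and discount $\alpha$, whose actions are partitioned into $e\ge2$ nonempty *classes* $\mathcal A_1,\dots,\mathcal A_e$. Put
$$T_jx(s)=\max_{a\in\mathcal A_j}\Big[r(s,a)+\alpha\sum_{s'}P(s'\mid s,a)\,x(s')\Big].$$
The set $X$ of *synchronized values* is the attractor of $T_1,\dots,T_e$. For a probability vector $\mu$, let $X_\mu$ be the face of $X$ that maximizes $\mu\cdot x$.

A point of $X$ is the optimal value function when a schedule, fixed in advance, prescribes the class to be used at each time.

We now extend $\mathcal M_0$ to an MDP with discount $\gamma>\alpha$. Choose $\rho\in(0,1/e]$ with $\gamma\rho<\gamma-\alpha$, taking $\rho=1/e$ when this is allowed. Add $e$ *exit* states and, if $\rho<1/e$, one *idle* state. Let $\nu$ be the distribution with mass $\rho$ on each exit and the remaining mass on the idle state.

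- At $s\in\mathcal S_0$, an action of class $j$ keeps its reward. It moves as in $\mathcal M_0$ with probability $\alpha/\gamma$, and to exit $j$ otherwise.
- At an exit, the agent chooses a reward of $0$ or $R$. At the idle state, the reward is $0$.
- From every new state, the next state has law $\nu$.

**Theorem 1 (Synchronization Theorem).** *For $R$ large enough there is a constant $\kappa$ with the following property. Let $\mu$ be a probability vector on $\mathcal S_0$, and put $D(V)=\mu\cdot V-\nu\cdot V$. Then, in the extended MDP,*
$$\max_{V\in\mathcal W}D(V)=\kappa+\max_{x\in X}\mu\cdot x .$$
*If $\mu$ is strictly positive, the face of $\mathcal W$ that maximizes $D$ is a translate of $X_\mu\times\{0\}$. If the extended MDP is rational, so are $\kappa$ and the translation.*

The extension adds at most $e+1$ states, and only $e$ when $\alpha<\gamma(1-1/e)$.

The mechanism is as follows. A reward placed on an exit is collected by the second population at a fixed rate, which counts against $D$. The first population collects it in proportion to the probability of having just used the matching class. The best trade is to reward one exit at a time and to make the whole first population use the corresponding class.

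### 3.3 Counting with Two Classes

Giving each affine map its own class costs one state per map. We avoid this cost by encoding the index of a map as a waiting time. One class contains a single *waiting* action. The other contains one *jump* action for each map. We arrange that after exactly $q$ waiting backups, the $q$-th jump is the best jump at every state.

Write $H_k=\{y\in\mathbb R^k:\sum_iy_i=0\}$.

**Lemma 1 (Counter Lemma).** *Fix $k\ge2$, $m\ge1$ and $0<h<\alpha<1$. There is $\lambda_0>0$ such that the following holds. Let $K$ be the attractor of $m$ affine maps of $H_k$, whose linear parts $A_q$ satisfy one of two conditions:*

- *(a) $\|A_q\|\le\alpha h^m/(8k)$ for all $q$, and the $A_q$ have a common nonzero null vector;*
- *(b) $\|A_q\|\le\lambda_0$ for all $q$.*

*Then there are an MDP with $k$ states, discount $\alpha$ and two classes, and a strictly positive probability vector $\mu$, such that $X_\mu=\Phi(K)$. Here $\Phi$ is an affine bijection from $H_k$ onto a level set of $x\mapsto\mu\cdot x$. If $h$, $\alpha$ and the maps are rational, then the MDP, $\mu$ and $\Phi$ can be taken rational.*

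### 3.4 The Faces of $\mathcal W$

Combining the two constructions gives our main result.

**Theorem 2 (Universality).** *Let $K\subset\mathbb R^d$ be self-affine.*

1. *For every $\gamma\in(0,1)$, there is an MDP with discount $\gamma$ for which a copy of $K$ is a face of $\mathcal W$.*
2. *There is $\gamma_0<1$, depending on $K$, such that $d+5$ states suffice for every $\gamma\in(\gamma_0,1)$.*

Thus seven states suffice for any self-affine set in the plane, however many maps define it, and eight suffice for the Menger sponge. A face lies in a hyperplane, so $d+1$ states are necessary whenever $K$ affinely spans $\mathbb R^d$. The bound is therefore within four states of optimal.

### 3.5 The Holes of $\mathcal W$

A set can have complicated faces and still be topologically trivial. We measure holes by Čech cohomology $\check H^*$ with integer coefficients. A set is *acyclic* if it has the cohomology of a point.

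**Proposition 2.** *The polytope $\mathcal V$ is always acyclic. So is $\mathcal W$ when there are two states.*

With more states, the topology of any face can be passed to the whole space.

**Theorem 3.** *Let $Z$ be a face of $\mathcal W$ for an MDP with $n$ states. There is an MDP with the same discount and $6n+17$ states whose Markov value space $\mathcal W'$ admits an injective homomorphism*
$$\check H^j(Z)\hookrightarrow\check H^{j+1}(\mathcal W')\qquad\text{for every }j\ge0 .$$

The construction lets the policy steer a nonzero planar vector around the origin. The vector can complete a full turn exactly when the underlying value function lies in $Z$.

By Theorem 2, $Z$ may be any self-affine set. The Cantor face of Example 1 already gives a 29-state MDP for which $\check H^1(\mathcal W')$ has infinite rank.

## 4 Related Work

**Geometry of value functions.** Wang et al. (2022) and Wu and De Loera (2022) describe $\mathcal V$ through hyperplanes, and the former also treat robust MDPs. Anderson and Montúfar (2026) obtain a semi-algebraic value set under partial observability. Example 1 shows that no finite description of these kinds applies to $\mathcal W$. Bellemare et al. (2019) introduced the maximization of signed linear functionals over $\mathcal V$ and proved it NP-hard. Our faces are the solution sets of the same problem over Markov policies.

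**Non-stationary policies and invariant sets.** Scherrer and Lesner (2012) build periodic policies from the greedy rules of value iteration. Li et al. (2022) study fixed sets of set-valued Bellman operators under varying MDP parameters, and their extremal elements. The first part of Proposition 1 is an instance of that fixed-set principle, which goes back to Hutchinson (1981). Fractal payoff sets also arise for pure strategies in repeated games (Berg and Kitti, 2014). In our setting the decision rules form a convex product set, so discreteness and coordination both have to be forced.

**Undecidability.** Madani et al. (2003) proved that discounted planning is undecidable when the state is unobserved. Gerlach et al. (2025) compare reachability probabilities across initial states, for history-dependent and for deterministic stationary policies, and obtain decidable problems. Dube (1993) proved that it is undecidable whether a given planar self-affine set meets the diagonal; see also Jolivet and Kari (2014). Lemma 2 below adapts Dube's encoding to point membership in one fixed set.

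**Borrowed techniques.** We embed signed matrices in stochastic ones as Turakainen (1969) does. We also use the telescoping identity of Kakade and Langford (2002), and the usual simulation of a Turing machine by Post tiles (Hopcroft and Ullman, 1979).

## 5 Computation in the Markov Value Space

### 5.1 Recognizing a Value Function

A vector $V$ lies in $\mathcal V$ exactly when, at every state, $V(s)$ is between the smallest and the largest one-step backup of $V$ (Wang et al., 2022). There is no such test for $\mathcal W$.

**Theorem 4.** *For every rational $\gamma\in(0,1)$, there is a rational MDP with five states and discount $\gamma$ for which $\mathcal W\cap\mathbb Q^5$ is undecidable. More precisely, this set is complete for the co-recursively enumerable (co-r.e.) sets.*

The MDP is fixed, so the only input is a list of five rational numbers. The theorem follows by realizing the next set as a face.

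**Lemma 2.** *There is an integer $m$ with the following property. For every $\lambda>0$, there are $m$ rational affine contractions of $\mathbb R^2$, with linear parts of norm at most $\lambda$, whose attractor has a co-r.e.-hard set of rational points.*

Even two states are difficult. By Example 1, a membership test would decide, for rational $\gamma$ and $x$, whether $x=\sum_t\sigma_t\gamma^t$ for some signs $\sigma_t$. This is the target discounted-sum problem of Boker et al. (2015), which Bertrand et al. (2026) report as open.

### 5.2 Comparing Two States

One may ask whether some policy makes a state $s$ more valuable than a state $s'$. For stationary policies it suffices to try the deterministic ones (Dadashi et al., 2019, Corollary 1). For history-dependent policies it suffices to compare the best value of $s$ with the worst value of $s'$.

**Corollary 1.** *Given a rational MDP and two states $s,s'$, it is undecidable whether some Markov policy satisfies $V^\pi(s)>V^\pi(s')$.*

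## 6 Discussion and Concluding Remarks

The polytope theorem depends essentially on stationarity. A periodic clock preserves it, and unlimited memory replaces the polytope by a box. An unbounded clock alone allows arbitrary self-affine faces, infinitely many holes and an undecidable membership problem.

Our constructions use exact ties and a number of actions that depends on $K$, and we make no claim about generic MDPs. We do not know the least number of states needed in Theorem 2, which lies between $d+1$ and $d+5$ in the worst case. We also leave open whether three states can create a hole, and whether membership is decidable with two, three or four states.

# Appendix

## A Details of the MDP in Theorem 3

Write $Z=\{v\in\mathcal W:p(v)=0\}$ with $p$ affine, and set
$$N_\theta(x,y)=(\theta x-y,\;x).$$
Call the original MDP layer $0$. We add the following states:

- an absorbing state $\bot$ with zero reward;
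- a *slack* state, which chooses a reward of $\pm R$ and moves to $\bot$;
- layers $1,\dots,5$, each with one *reference* state and $n+2$ other states.

This gives $6n+17$ states in total.

From a value vector $V$ we read a pair $(u^l,w^l)\in\mathbb R^n\times\mathbb R^2$ in each layer. In layer $0$, let $u^0=V|_{\mathcal S}$ and $w^0=(1,p(u^0))$. In layer $l\ge1$, subtract the reference value from the other $n+2$ values and divide by a constant $\varepsilon_l>0$.

The reference state of layer $l$ has zero reward. It moves uniformly to the states of layer $l-1$ together with $\bot$, and also the slack state if $l=5$.

Consider any affine function $F(V)=c_0+c\cdot V$ of the values in layer $l-1$. Since $\bot$ always has value zero, we may give it a coefficient that makes the entries of $c$ sum to zero. Define an action with reward $\varepsilon_lc_0$, whose transition law is that of the reference state plus $(\varepsilon_l/\gamma)c$. This is a probability distribution when $\varepsilon_l$ is small. The backup of this action exceeds that of the reference state by $\varepsilon_lF(V)$.

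Choosing $\varepsilon_1,\dots,\varepsilon_5$ in turn, we equip each layer with such actions. The first $n$ states copy $u^{l-1}$. The next one, the *steering* state, has two actions, with $F=\pm w_1^{l-1}-w_2^{l-1}$. The last state copies $w^{l-1}_1$. Every Markov policy then satisfies
$$u^l(V_t)=u^{l-1}(V_{t+1}),\qquad w^l(V_t)=N_\theta\,w^{l-1}(V_{t+1}),\tag{1}$$
where $\theta\in[-1,1]$ is set freely by $\pi_t$ at the steering state of layer $l$.

## B Notation and Tools for the Proofs

For $x\in\mathbb R^k$, let $\bar x$ be the mean of its entries and let $x^\circ=x-\bar x\mathbf 1\in H_k$. Note that $\|x^\circ\|\le2\|x\|$. An affine map of $\mathbb R^k$ *defines an action* with discount $\alpha$ if its matrix is nonnegative with all row sums equal to $\alpha$. Its constant term is then the reward vector.

We use two standard facts about the Čech cohomology of compact metrizable spaces (Spanier, 1966, Chapter 6).

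- *Vietoris–Begle theorem.* A continuous surjection with acyclic fibres induces an isomorphism in cohomology.
- *Mayer–Vietoris sequence.* The sequence is exact for any cover by two closed sets.

## C Supplementary Results

**Lemma 3.** *Let $p\in\mathbb R$, and let $\omega(\theta_1,\dots,\theta_5)$ be a continuous choice of argument of $N_{\theta_5}\cdots N_{\theta_1}(1,p)$ on $[-1,1]^5$. Then $\omega$ is nonincreasing in every variable and strictly decreasing in $\theta_1$. The total drop*
$$\Delta(p)=\omega(-1,\dots,-1)-\omega(1,\dots,1)$$
*equals $2\pi$ if $p=0$ and is smaller than $2\pi$ otherwise. Moreover, $N_1^5(1,0)=N_{-1}^5(1,0)$.*

*Proof.* Every $N_\theta$ has determinant one, so the vector never vanishes. The determinant of the pair formed by $N_\theta(x,y)$ and its $\theta$-derivative $(x,0)$ is $-x^2$, and the later factors preserve this determinant. This proves monotonicity. It is strict in $\theta_1$ because there $x=1$.

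Direct multiplication gives $N_\theta^5(1,p)=(U_5-pU_4,\;U_4-pU_3)$, where
$$U_3=\theta^3-2\theta,\qquad U_4=\theta^4-3\theta^2+1,\qquad U_5=\theta(\theta^2-1)(\theta^2-3).$$
For $p=0$ the vector is vertical only at $\theta=-1,0,1$, where it equals $(0,-1)$, $(0,1)$, $(0,-1)$. Hence $\Delta(0)=2\pi$.

In general the two endpoints are $(p,-1-p)$ and $(p,p-1)$, and their determinant is $2p^2$. Thus $\sin\Delta(p)<0$ for all $p\ne0$. Since $\Delta$ is continuous and $\Delta(0)=2\pi$, it follows that $\pi<\Delta(p)<2\pi$ for $p\ne0$. ∎

## D Proofs

### Proof of Example 1

Let $m_t$ be the mean of $V_t$, and let $d_t=V_t(2)-V_t(1)$. A decision rule amounts to a pair $(\theta_t,\rho_t)\in[-1,1]^2$, with
$$V_t(1)=\gamma m_{t+1}+\tfrac\gamma2\theta_td_{t+1},\qquad V_t(2)=\gamma m_{t+1}+\rho_t .$$
Hence $d_t=\rho_t-\frac\gamma2\theta_td_{t+1}$, and so $|d_t|\le d^*:=2/(2-\gamma)$.

For a sign $\sigma_t$, the equality $d_t=\sigma_td^*$ holds exactly when $\rho_t=\sigma_t$ and $\theta_td_{t+1}=-\sigma_td^*$. This forces $|d_{t+1}|=d^*$. Therefore $d_0=d^*$ implies $d_t=\sigma_td^*$ for all $t$, with $\sigma_0=1$. Conversely, every such sign sequence is realized by $\rho_t=\sigma_t$ and $\theta_t=-\sigma_t\sigma_{t+1}$. Along these policies, $m_t=\gamma m_{t+1}+\sigma_t(1-\gamma)/(2-\gamma)$, which gives the formula. ∎

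### Proof of Proposition 1

(1) The Markov policies form a convex set, compact in the product topology, on which $\pi\mapsto V^\pi$ is continuous. Prepending $\delta$ to $\pi$ gives the value $\mathcal T^\delta V^\pi$, so $\mathcal W$ is invariant. A closed invariant set containing a point $x$ also contains $\lim_t\mathcal T^{\pi_0}\cdots\mathcal T^{\pi_t}x=V^\pi$.

(2) Policies of period $p$ are the stationary policies of the MDP on $\mathcal S\times\mathbb Z/p\mathbb Z$ that records time modulo $p$. Their values form a coordinate projection of its value polytope (Dadashi et al., 2019, Theorem 3), hence a polytope. Two policies with the same first $p$ rules have values within $\gamma^p\operatorname{diam}\mathcal W$ of each other.

(3) Map $\pi$ to the sequence $d_t(s,a)=\Pr_\mu(s_t=s,a_t=a)$. The image is the convex set of nonnegative solutions of the flow equations. The fibres are convex, since $d$ fixes $\pi_t(\cdot\mid s)$ where $s$ has positive probability at time $t$ and leaves it free elsewhere. Under a continuous surjection of compact metrizable spaces with connected fibres, connected sets have connected preimages. As $\mu\cdot V^\pi$ is linear in $d$, the policies with $\mu\cdot V^\pi=c$ form a connected set. So do their value functions. ∎

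### Proof of Theorem 1

Put
$$\beta=\gamma-\alpha,\qquad \tau=\frac{\gamma\rho}\beta\in(0,1),\qquad c=\min(\tau,1-\tau),\qquad C=\frac{2\|r\|}{1-\alpha},$$
where $r$ is the reward of $\mathcal M_0$. Take $R>C/(\beta c)$ and $\kappa=\beta R(1-\tau)/(1-\alpha)$.

*Step 1: a formula for $D$.* Fix a Markov policy $\pi$. Let $b_t(j)\in[0,R]$ be its expected reward at exit $j$ at time $t$, and let $B_t=\sum_jb_t(j)$. Set $z_t=\gamma\,\nu\cdot V_{t+1}$. At time $t$, the idle state has value $z_t$ and exit $j$ has value $z_t+b_t(j)$. Hence
$$z_t=\gamma(z_{t+1}+\rho B_{t+1}).$$
Let $j(a)$ be the class of $a$. The vector $x_t=V_t|_{\mathcal S_0}-z_t\mathbf 1$ satisfies
$$x_t(s)=\sum_a\pi_t(a\mid s)\Big[r(s,a)+\beta b_{t+1}(j(a))-\gamma\rho B_{t+1}+\alpha\sum_{s'}P(s'\mid s,a)x_{t+1}(s')\Big].\tag{2}$$
This is the Bellman recursion of $\mathcal M_0$ with an additional time-dependent reward.

Let $U$ be the value function of $\pi$ in $\mathcal M_0$. Let $p_t(j)$ be the probability that $a_t\in\mathcal A_j$ when $\pi$ is run in $\mathcal M_0$ from $\mu$. We have $D(V_0)=\mu\cdot x_0-\rho B_0$, so unrolling (2) gives
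$$D(V_0)=\mu\cdot U-\rho B_0+\beta\sum_t\alpha^t\sum_j\big(p_t(j)-\tau\big)b_{t+1}(j).\tag{3}$$

*Step 2: the cost of disagreement.* Let $\sigma_t$ maximize $p_t(\cdot)$, and put $E=\sum_t\alpha^t(1-p_t(\sigma_t))$. For $p\in[0,1]$,
$$(p-\tau)^+\le(1-\tau)p-c\,p(1-p).$$
For $p\le\tau$ this follows from $c\le1-\tau$, and for $p\ge\tau$ from $c\le\tau$. Sum over $j$ and use $\sum_jp_t(j)^2\le p_t(\sigma_t)$. This bounds the last term of (3) by $\kappa-\beta Rc\,E$.

*Step 3: the gain from disagreement.* Let $y_t=\lim_nT_{\sigma_t}\cdots T_{\sigma_n}0\in X$. Then $y_t=T_{\sigma_t}y_{t+1}$ and $\|y_t\|\le\|r\|/(1-\alpha)$. Telescoping in $\mathcal M_0$ gives
$$U(s)-y_0(s)=\sum_t\alpha^t\,\mathbb E_s\big[r(s_t,a_t)+\alpha y_{t+1}(s_{t+1})-y_t(s_t)\big].\tag{4}$$
Given $(s_t,a_t)$, the bracket has conditional mean at most $0$ if $a_t\in\mathcal A_{\sigma_t}$, and at most $C$ otherwise. Thus $\mu\cdot U\le\mu\cdot y_0+CE$. Altogether,
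$$D(V_0)\le\kappa+\mu\cdot y_0-\rho B_0-(\beta Rc-C)E\le\kappa+\max_{x\in X}\mu\cdot x.\tag{5}$$

*Step 4: attaining the bound.* Take any $y_0\in X_\mu$ and a schedule $\sigma$ that generates it. At time $t$, play at each state of $\mathcal S_0$ an action attaining the maximum in $T_{\sigma_t}y_{t+1}$. Set $b_0=0$ and $b_{t+1}(j)=R\cdot\mathbb 1[j=\sigma_t]$.

Then $U=y_0$, and (2) gives $x_0=y_0+\kappa\mathbf 1$. Every new state has value $z_0=\gamma\rho R/(1-\gamma)$ at time $0$. Hence
$$V_0=(y_0+\kappa\mathbf 1,\,0)+\frac{\gamma\rho R}{1-\gamma}\mathbf 1,\tag{6}$$
and equality holds throughout (5).

*Step 5: all maximizers have this form.* Suppose that $\mu$ is strictly positive and that equality holds throughout (5). Then $E=0$, $B_0=0$, $y_0\in X_\mu$ and $\mu\cdot U=\mu\cdot y_0$.

In (3), the coefficient of $b_{t+1}(j)$ is now positive for $j=\sigma_t$ and negative otherwise. So the exit rewards are those of Step 4. Since $\mu$ is positive and $E=0$, we have $a_t\in\mathcal A_{\sigma_t}$ almost surely from every initial state of $\mathcal M_0$. By (4), $U\preccurlyeq y_0$, and therefore $U=y_0$. The additional reward in (2) is almost surely $\beta R(1-\tau)$ at every step, so (6) holds again. ∎

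### Proof of Lemma 1

Call the maps $f_0,\dots,f_{m-1}$.

*Step 1: waiting.* Let $Lx=\alpha\bar x\mathbf 1+hx^\circ$. Its matrix is $hI+\frac{\alpha-h}k\mathbf 1\mathbf 1^\top$, so it defines an action. This action forms the first class, and $T_1=L$. We use the conventions $L^\infty=0$ and $h^\infty=0$.

Choose a nonzero $w\in H_k$, which in case (a) is a common null vector. Scale it so that the probability vectors
$$\mu_q=\tfrac1k\mathbf 1+(\alpha/h)^qw,\qquad0\le q<m,$$
have all entries at least $1/(2k)$. Put $\mu=\mu_0$. Then $\mu_q\cdot x=\alpha^q\,\mu\cdot L^{-q}x$.

Choose $\zeta$ with $1<\zeta\frac{1-\alpha}{1-h}<\frac\alpha h$, and let $o=\zeta\mathbf 1-w/(w\cdot w)$. For $n\in\mathbb Z$,
$$\varphi(n):=\mu\cdot L^no=\zeta\alpha^n-h^n,\qquad\varphi(n+1)-\varphi(n)=(1-h)h^n-\zeta(1-\alpha)\alpha^n .$$
This difference is positive for $n\le-1$ and negative for $n\ge0$. So, with $c=\varphi(0)$, there is $\eta>0$ such that
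$$\varphi(n)\le c-\eta\qquad\text{for all }n\ne0,\text{ including }n=\infty.\tag{7}$$

*Step 2: placing $K$.* For $y\in H_k$, let $\iota(y)=y+(c-\mu\cdot y)\mathbf 1$. This is an affine bijection onto $\{x:\mu\cdot x=c\}$, with $\iota(y)^\circ=y$ and $\iota(o^\circ)=o$.

Let $\varepsilon>0$ be a constant, to be fixed in Step 4 in terms of $m,h,\alpha,\eta$ only. Conjugating all the $f_q$ by one scaling and translation leaves their linear parts unchanged. We may therefore assume that $K$ lies within $\varepsilon$ of $o^\circ$. The map $\Phi$ is this change of coordinates followed by $\iota$.

In case (b), take $\lambda_0=\min\{\alpha h^m/(8k),\,\varepsilon/\|o^\circ\|\}$, which does not depend on the maps. In case (a) we have $A_qo^\circ=0$. So in both cases
$$\|A_q\|\le\frac{\alpha h^m}{8k},\qquad\|A_qy\|\le2\varepsilon\quad\text{for }y\in K.\tag{8}$$

*Step 3: jumping.* For $0\le q<m$, define
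$$G_q(x)=\iota\big(f_q(h^{-q}x^\circ)\big)+\alpha\big(\mu_q\cdot x-\alpha^qc\big)\mathbf 1 .$$
The linear part of the first term annihilates $\mathbf 1$ and has norm at most $4h^{-m}\|A_q\|\le\alpha/(2k)$. The linear part of the second is $\alpha\mathbf 1\mu_q^\top$, which has row sums $\alpha$ and entries at least $\alpha/(2k)$. Hence $G_q$ defines an action. These actions form the second class, so $T_2=\max_qG_q$ coordinatewise.

*Step 4: the correct jump wins.* For $y\in K$ and $0\le j\le\infty$,
$$G_q(L^j\iota(y))=\iota\big(f_q(h^{j-q}y)\big)+\alpha^{q+1}\big(\mu\cdot L^{j-q}\iota(y)-c\big)\mathbf 1 .$$
If $j=q$, this is exactly $\iota(f_q(y))$.

Suppose that $j\ne q$. Every point of $\iota(K)$ is $o+O(\varepsilon)$. By (8),
$$f_q(h^{j-q}y)=f_q(y)+(h^{j-q}-1)A_qy=o^\circ+O(\varepsilon).$$
Also $\|L^{j-q}\|\le3h^{-m}$. Together with (7), these estimates give
$$G_q(L^j\iota(y))\preccurlyeq o-\alpha^m\eta\mathbf 1+O(\varepsilon),$$
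where the implied constants depend only on $h$ and $m$. In the same way, $\mu\cdot L^j\iota(y)=\varphi(j)+O(\varepsilon)$. Fix $\varepsilon$ so small that, for all $y,y'\in K$,
$$G_q(L^j\iota(y))\preccurlyeq\iota(y')\quad(j\ne q),\qquad\qquad\mu\cdot L^j\iota(y)<c\quad(j\ne0).\tag{9}$$
In particular, for $y\in K$ and $0\le q<m$,
$$T_2T_1^q\,\iota(y)=\iota(f_q(y)).\tag{10}$$

*Step 5: identifying the face.* Let $y\in K$. There are indices $q_t$ and points $y_t\in K$ with $y_0=y$ and $y_t=f_{q_t}(y_{t+1})$. By (10),
$$\iota(y)=T_2T_1^{q_0}\cdots T_2T_1^{q_t}\,\iota(y_{t+1})\quad\text{for all }t.$$
Letting $t\to\infty$ shows that $\iota(K)\subset X$.

For the converse, let $Y=\bigcup_{0\le j\le\infty}L^j\iota(K)$, which is compact. Let $Y^\downarrow$ be the closed set of vectors lying below some point of $Y$. The map $T_1$ sends $Y$ into $Y$. By (9) and (10), $T_2$ sends each point of $Y$ below a point of $\iota(K)$. Both maps are monotone, so they preserve $Y^\downarrow$. Hence $X\subset Y^\downarrow$.

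Now let $x\in X$ satisfy $\mu\cdot x\ge c$, and choose $j$ and $y\in K$ with $x\preccurlyeq L^j\iota(y)$. By (9), $j=0$. Since $\mu$ is strictly positive and $\mu\cdot\iota(y)=c$, we get $x=\iota(y)$. Thus $X_\mu=\iota(K)$.

For rational data, $w$, $\zeta$ and the change of coordinates can all be chosen rational. ∎

### Proof of Theorem 2

(1) Let $k=d+1$ and $\alpha=\gamma/2$, and identify $\mathbb R^d$ with $H_k$. Replace the maps by their $N$-fold compositions, with $N$ so large that $\|A_q\|\le\alpha/(2k)$. Then each map $x\mapsto\alpha\bar x\mathbf 1+f_q(x^\circ)$ defines an action. Give every action its own class, duplicating the action if there is only one.

These maps preserve $H_k$ and equal the $f_q$ there, so $X=K$. For uniform $\mu$ we also have $X_\mu=K$. Theorem 1 applies.

(2) Extend each map to $\mathbb R^{d+1}$ by $(y,t)\mapsto(f(y),0)$. The attractor becomes $K\times\{0\}$, and the linear parts acquire a common null vector. Identify $\mathbb R^{d+1}$ with $H_k$, where $k=d+2$. Pass to compositions whose linear parts have norm at most $1/(32k)$, and let $m$ be their number.

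Choose $\gamma_0=h<1$ with $h^m\ge1/2$. Given $\gamma>h$, choose $\alpha\in(h,\gamma)$. Then $\alpha h^m/(8k)\ge1/(32k)$, so case (a) of Lemma 1 applies. It gives an MDP with $d+2$ states and two classes, to which Theorem 1 adds at most three states. ∎

### Proof of Proposition 2

The stationary policies form a compact convex set that maps continuously onto $\mathcal V$. The fibre over $V$ is $\{\delta:\mathcal T^\delta V=V\}$, which is convex. By the Vietoris–Begle theorem, $\mathcal V$ is acyclic.

With two states, $V\mapsto V(1)+V(2)$ maps $\mathcal W$ onto an interval. By Proposition 1 its fibres are connected subsets of lines, hence segments. The same theorem applies. ∎

### Proof of Theorem 3

We use the MDP of Appendix A. Let $Q$ be the compact space obtained from $\mathcal W\times[-1,1]$ by identifying $(v,-1)$ with $(v,1)$ for each $v\in Z$. We show that $\mathcal W'$ has a retract homeomorphic to $Q$.

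*Step 1: a map into $\mathcal W'$.* Given $(v,\theta)$, consider the following policy.

- From time $5$ on, it follows in layer $0$ a policy with value $v$.
- At time $5-l$, it steers layer $l$ with parameter $\theta$, for $l=1,\dots,5$.
- At time $1$, it sets the slack reward so that the reference state of layer $5$ has value $0$ at time $0$.
- All its other decisions are fixed, independently of $(v,\theta)$.

The third choice is possible for large $R$, because the values in layer $4$ are bounded independently of $R$. The resulting value function $\Psi(v,\theta)$ depends only on $(v,\theta)$, and does so continuously.

A trajectory that starts in layer $l<5$ can visit layer $i\ge1$ only at time $l-i\ne5-i$. So the coordinates of $\Psi$ outside layer $5$ do not depend on $\theta$. By (1), the coordinates in layer $5$ are
$$\big(0,\;\varepsilon_5v,\;\varepsilon_5N^5_\theta(1,p(v))\big).$$
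By Lemma 3, $\Psi(v,-1)=\Psi(v,1)$ for $v\in Z$. Thus $\Psi$ defines a continuous map $Q\to\mathcal W'$.

*Step 2: a left inverse.* Let $V\in\mathcal W'$. By (1), $u^5(V)\in\mathcal W$ and
$$w^5(V)=N_{\theta_5}\cdots N_{\theta_1}\big(1,p(u^5(V))\big)$$
for some $\theta_i\in[-1,1]$. In particular $w^5(V)\ne0$. Let $\Theta(V)\in\mathcal W\times S^1$ consist of $u^5(V)$ and the direction of $w^5(V)$. This map is continuous.

The map $J=\Theta\circ\Psi$ is injective on $Q$. Indeed, by Lemma 3 the argument decreases strictly with $\theta$, and it drops by a full turn only between the two identified endpoints. Since $Q$ is compact, $J$ is a homeomorphism onto its image.

By monotonicity, every $\omega(\theta_1,\dots,\theta_5)$ equals $\omega(\theta,\dots,\theta)$ for some $\theta\in[-1,1]$. Hence $\Theta(\mathcal W')\subset J(Q)$, and $J^{-1}\circ\Theta$ is a continuous left inverse of $\Psi$. It follows that $\check H^*(Q)$ injects into $\check H^*(\mathcal W')$.

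*Step 3: the cohomology of $Q$.* Cover $Q$ by the images of $\mathcal W\times[-1,0]$ and $\mathcal W\times[0,1]$. Each is homotopy equivalent to $\mathcal W$, and their intersection is the disjoint union of $\mathcal W$ and $Z$. The Mayer–Vietoris sequence contains
$$\check H^j(\mathcal W)^2\longrightarrow\check H^j(\mathcal W)\oplus\check H^j(Z)\longrightarrow\check H^{j+1}(Q),$$
where the first map is $(a,b)\mapsto(a-b,\,(a-b)|_Z)$. Its image meets $0\oplus\check H^j(Z)$ only in $0$. By exactness, $\check H^j(Z)$ injects into $\check H^{j+1}(Q)$. ∎

### Proof of Lemma 2

*Step 1: tiles.* Fix a deterministic Turing machine with a one-way tape and an r.e.-complete halting problem. Let $\Gamma$ be its tape alphabet, $\square$ its blank and $Q$ its set of states. An attempt to leave the tape counts as halting. A configuration is a word $C\in\Gamma^*Q\Gamma^+$, with the state written just before the scanned letter.

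A *tile* is one of the following pairs (top, bottom):

- $(a,a)$ for $a\in\Gamma$, and $(\#,\square\#)$;
- $(qa,bq')$ for each right move $(q,a)\to(q',b)$;
- $(cqa,q'cb)$ for each left move $(q,a)\to(q',b)$ and each $c\in\Gamma$.

If $C$ is halting, then $C\#$ is not a concatenation of tops. Otherwise it is one in exactly one way. The matching bottoms then spell $C'\#$, where $C'$ is the next configuration with a blank appended.

*Step 2: the maps.* Let $B$ be a large integer. Identify the letters of $\Gamma\cup Q\cup\{\#,\star\}$ with distinct even digits between $2$ and $B-2$. For a digit $c$, put $[c](x)=(c+x)/B$, and extend this to words by $[uv]=[u]\circ[v]$. The intervals $[c]([0,1])$ of these digits and of the digit $0$ are pairwise disjoint subsets of $[0,1)$. So $[u](x)=[v](y)$ with $x,y\in[0,1]$ implies that one of $u,v$ is a prefix of the other.

For each tile $(u,v)$, take the map $(x,y)\mapsto([u](x),[v](y))$. Add the two maps
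$$S(x,y)=\big([0](x),[00](y)\big)=(x/B,\;y/B^2),\qquad F(x,y)=\big([\star](x-y/B),\;0\big).$$
The number of maps does not depend on $B$, and their linear parts have norm at most $2/B$. They all preserve $\{(x,y)\in[0,1]^2:y\le Bx\}$, so this set contains their attractor $K$.

*Step 3: the machine runs forever from $C$ if and only if some $(x,y)\in K$ satisfies $x=[C\#](y)$.*

Suppose that the run $C=C_0,C_1,\dots$ is infinite. Let $x_i$ be the number with base-$B$ digits $C_i\#C_{i+1}\#\cdots$. Then $(x_i,x_{i+1})$ is the image of $(x_{i+1},x_{i+2})$ under a composition of tile maps. Hence $(x_0,x_1)\in K$, and $x_0=[C\#](x_1)$.

Conversely, let $(x,y)\in K$ satisfy $x=[C\#](y)$. Write it repeatedly as the image of a point of $K$ under one of the maps. The word $C\#$ contains neither $0$ nor $\star$. So only tile maps can occur until their tops have covered $C\#$. No top can overshoot the end of $C\#$, because the only top containing $\#$ is $\#$ itself.

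The tops therefore spell $C\#$ exactly. So $C$ has a successor $C'$, and
$$(x,y)=\big([C\#](x'),\,[C'\#](y')\big)\quad\text{for some }(x',y')\in K .$$
It follows that $x'=y=[C'\#](y')$. By induction the machine never halts.

*Step 4: reduction to a point.* Put $u=C\#$ and $n=|u|$, and define the rational point
$$P_C=\big([\star](B^{1-n}[u](0)),\;0\big).$$
For every $j\ge0$,
$$FS^j(x,y)=\big([\star](B^{-j}(x-B^{-j-1}y)),\;0\big).\tag{11}$$
Since $[u](y)=[u](0)+B^{-n}y$, a point of $K$ with $x=[u](y)$ gives $P_C=FS^{n-1}(x,y)\in K$.

Conversely, let $P_C\in K$. Its leading digit shows that $P_C=F(z)$ for some $z\in K$, and $z\ne0$ because $[u](0)>0$. Only the origin lies in $S^j(K)$ for all $j$. Hence $z=S^j(x,y)$ for some $j$ and some $(x,y)$ in the image of $K$ under a map other than $S$.

Then $2/B\le x<1$, so both $x-B^{-j-1}y$ and $[u](0)$ lie in $[1/B,1)$. Comparing $P_C$ with (11) forces $j=n-1$, and then $x=[u](y)$.

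By Step 3, $P_C\in K$ exactly when the machine does not halt from $C$. ∎

### Proof of Theorem 4

Identify $\mathbb R^2$ with $H_3$ by a rational linear bijection. Take $m$ from Lemma 2, and let $k=3$, $h=\gamma/4$ and $\alpha=\gamma/3$. These choices fix $\lambda_0$. Choose the set $K$ of Lemma 2 with $\lambda$ so small that case (b) of Lemma 1 applies.

We obtain a rational MDP with three states and two classes. Since $\alpha<\gamma/2$, Theorem 1 adds only two states, and we take $R$ rational. Composing $\Phi$ with the translation in (6) gives an injective rational affine map $\Phi':\mathbb R^2\to\mathbb R^5$. The whole image of $\Phi'$ lies in the hyperplane $\{D=\max_{\mathcal W}D\}$, and $\mathcal W$ meets this hyperplane in $\Phi'(K)$. Therefore $z\in K$ if and only if $\Phi'(z)\in\mathcal W$. This proves hardness.

For the upper bound, let $M=\|r\|/(1-\gamma)$, where $r$ is now the reward of the five-state MDP. Let $\mathcal W_t$ be the set of vectors $\mathcal T^{\delta_1}\cdots\mathcal T^{\delta_t}x$ with $\|x\|\le M$. It contains $\mathcal W$ and lies within $2\gamma^tM$ of it, so $\mathcal W=\bigcap_t\mathcal W_t$. Membership of a rational vector in $\mathcal W_t$ is a first-order statement over the reals, and is decidable by Tarski's theorem. Hence the rational vectors outside $\mathcal W$ are recursively enumerable. ∎

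### Proof of Corollary 1

Madani et al. (2003) proved the following problem undecidable. Given a rational discounted MDP $\mathcal M_0$, a rational initial distribution $\mu$ and a rational threshold $\xi$, is there a fixed infinite sequence of actions whose expected return exceeds $\xi$?

Give each action of $\mathcal M_0$ its own class. The best such return is then $\max_{x\in X}\mu\cdot x$. Form a rational extension as in Theorem 1, and add two states $s$ and $s'$. The state $s$ has reward $-\gamma(\kappa+\xi)$ and moves to $\mu$. The state $s'$ has reward $0$ and moves to $\nu$. Then
$$V^\pi(s)-V^\pi(s')=\gamma\big(D(V_1^\pi)-\kappa-\xi\big).$$
By Theorem 1, this is positive for some Markov policy exactly when $\max_{x\in X}\mu\cdot x>\xi$. ∎
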